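# On the Theorem of Hoffman and Karp for Nonterminating Stochastic Games

Claude

*Autonomous unpublished manuscript*

In a nonterminating stochastic game two opposed players move among finitely many states, each having finitely many moves, and the payoff is the average reward per step. Suppose that every choice of one pair of moves in each state yields an irreducible Markov chain. Hoffman and Karp showed that such a game has a value and optimal stationary strategies, that these are given by the essentially unique solution of a functional equation, and that an iteration on the strategies of one player converges to this solution.

This paper gives a short proof of all these assertions under the same hypothesis. The equation is solved by minimizing one continuous function. A single inequality shows that the minimum is attained, that the solution is unique, and that the iteration converges, in fact geometrically. The only result quoted from game theory is the minimax theorem for matrix games.

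## 1. Introduction

In 1966, Hoffman and Karp [9] studied the stochastic games of Shapley [12] in the case, considered earlier by Gillette [8], where play goes on forever. There are states $1,\dots,n$. In state $i$ the two players simultaneously select moves $k\in\{1,\dots,M_i\}$ and $l\in\{1,\dots,N_i\}$. The second then pays the first $a_i^{kl}$, and play passes to state $j$ with probability $p_{ij}^{kl}$, where $\sum_j p_{ij}^{kl}=1$. Strategies may be randomized and may depend on the whole history. If $R_s$ is the reward at step $s$, the payoff is

$$\limsup_{r\to\infty}\ \frac1r\sum_{s=0}^{r-1}E(R_s).$$

By a *transition matrix* we mean a matrix $P=(p_{ij})=(p_{ij}^{k_il_i})$ obtained by fixing one pair of moves $k_i,l_i$ in each state $i$. The hypothesis of [9], which we assume throughout, is the following.

*Irreducibility Property.* In every transition matrix, each state can be reached from each other state by steps of positive probability.

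For $v\in\mathbb R^n$, let $\Gamma_i(v)$ be the matrix game with elements $a_i^{kl}+\sum_jp_{ij}^{kl}v_j$. The main theorem of [9] says that the equations

$$g+v_i=\operatorname{Val}\Gamma_i(v),\qquad 1\le i\le n,\tag{1}$$

have a solution, unique apart from a constant added to all the $v_i$; that $g$ is the value of the stochastic game; and that optimal strategies in the games $\Gamma_i(v)$ make up optimal stationary strategies. We prove this in §3, after two lemmas in §2. The convergence of the algorithm of [9] is proved in §4.

The original proof minimizes, over the stationary strategies of the second player, the optimal value of a linear program. It needs Derman's theorem on Markovian decision processes [4], linear programming duality, and an appendix on the continuity of optimal values. Three other methods are known.

- One may solve the discounted games by Shapley's contraction argument, bound the differences between their values at different states, and pass to a limit as the discounting vanishes. This approach goes back to [8]; see also [6].
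- Gaubert and Gunawardena [7] bound an invariant set of the operator in (1), and then construct a solution from a bounded orbit by successive passages to the limit.
- Akian, Gaubert, Naepels and Terver [1] prove that an iterate of a damped form of the operator is a contraction. Earlier methods of successive approximation are due to Federgruen [5].

These methods apply to wider classes of games than ours, but they do not by themselves establish the convergence of the algorithm of [9].

The present proof retains a bound of the kind used in the first two methods and dispenses with the rest. We minimize $\max_i(\operatorname{Val}\Gamma_i(v)-v_i)$ directly over $v$, and one perturbation shows that a suitable minimizer solves (1). No discounted game, fixed point theorem, iteration of the operator, or stationary distribution is needed. Because the bound is stated for the difference of two vectors, it also gives uniqueness and the convergence of the algorithm.

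The individual devices have precedents. The extremal method is that of Wielandt's proof [13] of the Perron–Frobenius theorem, and the choice of an extremal point with fewest tight constraints is a familiar one. The minimax formula for $g$, and bounds like the case $w=0$ of our Lemma 2, appear in [7]. The perturbation is the "pumping" step used by Boros, Elbassioni, Gurvich and Makino [2] to compute approximate solutions. Lemma 1 rests on the comparison of matrix games used by Shapley [12], and the summation in Theorem 3 is standard. As to rates, Chatterjee and Ibsen-Jensen [3] bound the running time of a rounded variant of the algorithm, and geometric convergence is known when there is only one player (see [10]). What we contribute is the short proof of the whole theorem in which these devices are combined.

## 2. Inequalities for the Auxiliary Games

Inequalities between vectors are read componentwise, and a number compared with a vector stands for a constant vector. The largest and smallest components of $d$ are written $\max d$ and $\min d$, and $\operatorname{sp}(d)=\max d-\min d$. Let $\delta$ be the smallest positive number among the $p_{ij}^{kl}$, and put $C=n\delta^{-n}$.

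The minimax theorem [11] states that, for a real matrix $A$, with $x$ and $y$ ranging over probability vectors,

$$\operatorname{Val}A=\min_y\max_k\,(Ay)_k=\max_x\min_l\,(x^TA)_l.$$

Vectors attaining the outer extrema are called optimal. A *stationary strategy* of the second player is a list $u=(u_1,\dots,u_n)$ of probability vectors, his move being drawn afresh from $u_i$ at each visit to state $i$. The definition for the first player is similar.

*Definition.* For $v\in\mathbb R^n$, the vectors $F(v)$ and $F^u(v)$ have components

$$F_i(v)=\operatorname{Val}\Gamma_i(v)-v_i,\qquad F_i^u(v)=\max_k\,(\Gamma_i(v)u_i)_k-v_i.$$

Thus (1) reads $F(v)=g$. Also $F(v)\le F^u(v)$, with equality when each $u_i$ is optimal in $\Gamma_i(v)$. In what follows, $G$ denotes either $F$ or any one of the $F^u$.

*Lemma 1.* For any $v$ and $w$ there is a transition matrix $P$ such that

$$G(v)-G(w)\ge(P-I)(v-w).\tag{2}$$

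*Proof.* For each $i$, choose $k_i,l_i$ to minimize $\sum_jp_{ij}^{kl}(v_j-w_j)$, and let $P$ be the resulting transition matrix. Every element of $\Gamma_i(v)$ is at least the corresponding element of $\Gamma_i(w)$ plus $(P(v-w))_i$. This relation is preserved by averaging with $u_i$, by maximizing over $k$, and by minimizing over $u_i$. Subtracting $v_i-w_i$ gives (2). ∎

The components of $(P-I)(v-w)$ are at least $-\operatorname{sp}(v-w)$, and $v$ and $w$ may be interchanged. Hence

$$|G_i(v)-G_i(w)|\le\operatorname{sp}(v-w),\qquad 1\le i\le n.\tag{3}$$

In particular, $G$ is continuous, and is unchanged when a constant is added to $v$. Irreducibility supplies an inequality in the other direction.

*Lemma 2.* For any $v$ and $w$,

$$\operatorname{sp}(v-w)\le C\,\max\bigl(G(v)-G(w)\bigr).\tag{4}$$

*Proof.* Put $m=\max(G(v)-G(w))$ and $d=v-w-\min(v-w)$. Then $d\ge0$, and $d_h=0$ for some $h$. By (2),

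$$\sum_jp_{ij}d_j\le d_i+m,\qquad 1\le i\le n.$$

The case $i=h$ shows that $m\ge0$. Moreover, $d_j\le(d_i+m)/\delta$ whenever $p_{ij}>0$. Every state is reached from $h$ in at most $n-1$ such steps, so

$$\operatorname{sp}(v-w)=\max d\le m\sum_{s=1}^{n-1}\delta^{-s}\le Cm.\qquad∎$$

## 3. The Value and Optimal Strategies

*Theorem 1.* There are a number $g$ and a vector $v$ such that $G(v)=g$.

*Proof.* By (4) with $w=0$,

$$\max G(v)\ge\min G(0)+\operatorname{sp}(v)/C.$$

Since we may take $v_n=0$, the continuous function $\max G(v)$ therefore attains a least value $g$ on $\mathbb R^n$. Among its minimizers choose $v$ so that the nonempty set $S=\{i:G_i(v)=g\}$ has as few members as possible.

Suppose that $S$ does not contain every state. Form $w$ from $v$ by adding $\epsilon>0$ to the components in $S$, with $\epsilon$ so small that $G_i(w)<g$ for $i\notin S$. By (2),

$$G_i(w)\le g-\epsilon\sum_{j\notin S}p_{ij},\qquad i\in S.$$

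Thus $w$ is also a minimizer. But $P$ is irreducible, so the sum is positive for some $i\in S$, and $G(w)$ has fewer components equal to $g$ than $G(v)$ has. This contradicts the choice of $v$. ∎

*Theorem 2.* If $G(v)=g$ and $G(v')=g'$, then $g=g'$ and $v-v'$ is constant.

*Proof.* By (4), the nonnegative number $\operatorname{sp}(v-v')$ is at most both $C(g-g')$ and $C(g'-g)$. ∎

Taking $G=F$, we obtain the essentially unique solution of (1). We denote it by $(g^*,v^*)$, with $v_n^*=0$.

*Theorem 3.* For each $i$, let $x_i^*$ and $u_i^*$ be optimal in $\Gamma_i(v^*)$ for the first and second players respectively. Then, from every initial state, the stochastic game has value $g^*$, and the stationary strategies $x^*$ and $u^*$ are optimal against all strategies of the opponent.

*Proof.* Let $X_s$ be the state at step $s$. Suppose that $F^u(v)=g$, that the second player uses $u$, and that the first plays in any manner. Given the history up to $X_s=i$ and the first player's move $k$ at that step, the expectation of $R_s+v_{X_{s+1}}$ is $(\Gamma_i(v)u_i)_k\le g+v_i$. Taking expectations and summing,

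$$\sum_{s=0}^{r-1}E(R_s)\le rg+E(v_{X_0}-v_{X_r}).\tag{5}$$

Since $F^{u^*}(v^*)=g^*$, the strategy $u^*$ holds the expected reward in $r$ steps to at most $rg^*+\operatorname{sp}(v^*)$.

By the minimax theorem, $x_i^*$ yields at least $g^*+v_i^*$ against every column of $\Gamma_i(v^*)$. The same summation therefore shows that $x^*$ secures at least $rg^*-\operatorname{sp}(v^*)$. Divide both bounds by $r$ and let $r\to\infty$. ∎

This proves the main theorem. In [9, Theorem 3] the solution of (1) is described as arising from a best stationary strategy of the second player, and we now recover that description too. Let $(g(u),v(u))$ be the solution of $F^u(v)=g$ with $v_n=0$, as given by Theorems 1 and 2.

By (5), $g(u)$ is the largest payoff obtainable against $u$, since equality holds there when the first player always selects a maximizing $k$. If $F^u(v)\le g$, then (4) gives $\operatorname{sp}(v-v(u))\le C(g-g(u))$. Hence the pairs $(g(u),v(u)+c)$, with $c$ constant, are exactly the optimal solutions of the linear program

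$$\text{minimize } g\quad\text{subject to}\quad F^u(v)\le g,$$

which is Problem II of [9].

*Corollary.* For every stationary strategy $u$,

$$\operatorname{sp}(v(u)-v^*)\le C\,(g(u)-g^*).\tag{6}$$

The function $g(u)$ attains its minimum, and $(g(u),v(u))=(g^*,v^*)$ for every minimizing $u$.

*Proof.* We have $F(v(u))\le F^u(v(u))=g(u)$ and $F(v^*)=g^*$, so (4) gives (6). In particular $g(u)\ge g^*$, and equality forces $v(u)=v^*$. Equality holds for $u=u^*$, because $F^{u^*}(v^*)=g^*$. ∎

## 4. Convergence of the Algorithm

In our notation, the iteration of [9] runs as follows.

(a) Start from any stationary strategy $u(0)$ of the second player.

(b) Given $u(t)$, let $(g(t),v(t))$ be the solution of $F^{u(t)}(v)=g$ with $v_n=0$.

(c) For each $i$, let $u_i(t+1)$ be any optimal strategy of the second player in $\Gamma_i(v(t))$, and return to (b).

*Theorem 4.* The sequence $(g(t),v(t))$ converges to $(g^*,v^*)$. More precisely, for all $t$ and $i$,

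$$0\le g(t)-g^*\le\Bigl(\frac{C}{C+1}\Bigr)^{t}(g(0)-g^*),\qquad |v_i(t)-v_i^*|\le C\,(g(t)-g^*).$$

*Proof.* Since $v_n(t)=v_n^*=0$, the first and last inequalities follow from (6). For the remaining one, put $G=F^{u(t+1)}$. Steps (b) and (c) give

$$G(v(t))=F(v(t))\le g(t),\qquad G(v(t+1))=g(t+1).$$

By (4), $\max(F(v^*)-F(v(t)))\ge0$, so there is an $i$ with $G_i(v(t))=F_i(v(t))\le g^*$. For this $i$, using (3) and then (4),

$$\begin{aligned}
g(t+1)-g^*&\le G_i(v(t+1))-G_i(v(t))\\
&\le\operatorname{sp}(v(t)-v(t+1))\\
&\le C\,(g(t)-g(t+1)).
\end{aligned}$$

Therefore $(C+1)(g(t+1)-g^*)\le C\,(g(t)-g^*)$, and the result follows by induction. ∎

## References

1. AKIAN, M., GAUBERT, S., NAEPELS, U. AND TERVER, B., "Solving Irreducible Stochastic Mean-Payoff Games and Entropy Games by Relative Krasnoselskii-Mann Iteration," arXiv:2305.02458, 2023.
2. BOROS, E., ELBASSIONI, K., GURVICH, V. AND MAKINO, K., "A Potential Reduction Algorithm for Two-Person Zero-Sum Mean Payoff Stochastic Games," arXiv:1508.03455, 2015.
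3. CHATTERJEE, K. AND IBSEN-JENSEN, R., "The Complexity of Ergodic Mean-Payoff Games," arXiv:1404.5734, 2014.
4. DERMAN, C., "On Sequential Decisions and Markov Chains," *Management Science*, 9, 1962, pp. 16–24.
5. FEDERGRUEN, A., "Successive Approximation Methods in Undiscounted Stochastic Games," *Operations Research*, 28, 1980, pp. 794–809.
6. FILAR, J. AND VRIEZE, K., *Competitive Markov Decision Processes*, Springer, New York, 1997.
7. GAUBERT, S. AND GUNAWARDENA, J., "The Perron-Frobenius Theorem for Homogeneous, Monotone Functions," *Transactions of the American Mathematical Society*, 356, 2004, pp. 4931–4950.
8. GILLETTE, D., "Stochastic Games with Zero Stop Probabilities," *Contributions to the Theory of Games*, Vol. III, Princeton, 1957, pp. 179–187.
9. HOFFMAN, A. J. AND KARP, R. M., "On Nonterminating Stochastic Games," *Management Science*, 12, 1966, pp. 359–370.
10. MURTHY, Y., MOHARRAMI, M. AND SRIKANT, R., "Performance Bounds for Policy-Based Average Reward Reinforcement Learning Algorithms," arXiv:2302.01450, 2023.
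11. VON NEUMANN, J., "Zur Theorie der Gesellschaftsspiele," *Mathematische Annalen*, 100, 1928, pp. 295–320.
12. SHAPLEY, L. S., "Stochastic Games," *Proc. Nat. Acad. Sci., U.S.A.*, 39, 1953, pp. 1095–1100.
13. WIELANDT, H., "Unzerlegbare, nicht negative Matrizen," *Mathematische Zeitschrift*, 52, 1950, pp. 642–648.
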